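# A Short Proof of the Complexity Formulas for Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Didisheim, Ke, Kelly, and Malamud (2023) compute the limiting out-of-sample mean and second moment of a ridge portfolio when the number of factors is proportional to the sample size. We give a short, self-contained proof of both formulas. The mean follows by comparing two first-order conditions, and the second moment follows from the envelope theorem. The formulas need a tail condition that the printed statement omits. We show that they are false without one, and we verify ours for the managed-portfolio model in which the original proofs are carried out.

**Keywords:** Stochastic discount factor, ridge regression, leave-one-out, estimation risk

**JEL:** C58, G11, G12

## 1 Introduction

A stochastic discount factor (SDF) with $P$ factors, estimated from $T$ observations, remains noisy when $P/T\to c>0$. Didisheim, Ke, Kelly, and Malamud (2023) (DKKM henceforth) quantify the consequences for ridge estimation. Their main result has two parts, stated as their Theorems 1 and 3. The estimated portfolio earns the expected return of a population portfolio with a larger penalty $Z^*$. Its second moment is that of the same population portfolio plus an explicit charge for estimation risk. Their Sharpe ratio formula and their "virtue of complexity" theorems are consequences.

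The original proof occupies their Appendices D–J. It uses high-order moment expansions, the theorem of Bai and Zhou (2008), a martingale argument, an infinite recursion for resolvent moments, and a leave-two-out expansion. Our proof of the two formulas uses none of these and cites no result from random matrix theory.

### The Argument in Brief

The ridge portfolio is a penalized regression of the constant $1$ on factor returns (Britten-Jones, 1999), and the estimated SDF is its residual. The proof has three steps.

1. The leverage of a training observation converges to a constant. Consequently, the expected in-sample price of a payoff is asymptotically a fixed multiple $w$ of its expected out-of-sample price.
2. Applied to the return on one population portfolio, this fact gives the mean. Applied to the constant payoff, it gives the optimal value of the regression.
3. Add $s\,\lambda'E[FF']\lambda$ to the penalty. The derivative of the optimal value at $s=0$ is the out-of-sample second moment. The envelope theorem yields exactly the two terms of DKKM's formula, with $dw/ds$ as the coefficient of estimation risk.

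### Scope of the Result

We allow general factor means and covariances, dependent and non-Gaussian coordinates, every $c>0$, and every positive penalty. We weaken DKKM's concentration assumption from $L^2$ to $L^1$.

We add one hypothesis: the squared returns of the population ridge portfolios are uniformly integrable. Some addition is unavoidable, because both formulas can fail under the assumptions in DKKM's main text (Proposition 4). DKKM's proofs are written for a more specific model, given in their appendix. That model satisfies our hypothesis (Proposition 6), so the setting of their proof is fully covered.

All numbering and comments refer to the version of March 13, 2023. The paper later circulated under a new title (Didisheim et al., 2024).

### Literature

The individual devices have precedents. Lemma 1 is a real-variable form of the resolvent calculation of Silverstein and Bai (1995) and Bai and Zhou (2008). Yaskov (2015) gives a short isotropic version under weak concentration of quadratic forms. The leave-one-out identity in Lemma 2 underlies generalized cross-validation (Golub et al., 1979; Patil et al., 2021). Leave-one-out methods are developed for high-dimensional regression by El Karoui et al. (2013) and applied to ridge portfolios by Kelly et al. (2023).

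Perturbing a resolvent by the population covariance and then differentiating is a device used by Hastie et al. (2022). Studying an estimator through a deterministic optimization problem is standard in the Gaussian min-max literature (Thrampoulidis et al., 2018). Yaakoubi et al. (2026) propose a non-Gaussian extension.

Outside DKKM, the closest results concern ridge regression with an arbitrary response (Patil and Du, 2023; Patil et al., 2024). They take the features to be linear transformations of independent coordinates, as do the two-resolvent estimates of Stark and Dörnemann (2026). Misiakiewicz and Saeed (2024) allow dependence under much stronger concentration conditions. These approaches expand the risk and approximate expressions containing two resolvents.

Our contribution is to reduce both formulas to Lemma 2. The only random matrix limit needed is that of a single normalized trace. No bilinear form in a resolvent and no product of two random resolvents has to be approximated.

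## 2 The Factor Model

For each $P$, let $F_1,\dots,F_{T+1}$ be independent copies of a square-integrable vector $F\in\mathbb R^P$. Limits are taken as $P\to\infty$ with $P/T\to c\in(0,\infty)$, and "bounded" means uniformly in $P$. We write $\|\cdot\|$ for the Euclidean or operator norm. Set

$$
\mu=E[F],\qquad \Psi=\operatorname{Var}[F],\qquad \Omega=E[FF']=\Psi+\mu\mu',
$$

and let $\bar F_T=\frac1T\sum_{t\le T}F_t$ and $B_T=\frac1T\sum_{t\le T}F_tF_t'$. For $z>0$, the feasible and infeasible ridge portfolios are

$$
\hat\lambda(z)=(zI+B_T)^{-1}\bar F_T,\qquad \lambda(z)=(zI+\Omega)^{-1}\mu .
$$

The out-of-sample return is $R^F_{T+1}(z)=\hat\lambda(z)'F_{T+1}$.

**Assumption 1 (Population Limits)** *The norm $\|\Psi\|$ is bounded, the eigenvalue distribution of $\Psi$ converges weakly to a law $H$, and the finite limit $A(z)=\lim\mu'(zI+\Psi)^{-1}\mu$ exists for each $z>0$.*

**Assumption 2 (Concentration)** *With the supremum taken over deterministic $P\times P$ matrices,*

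$$
\sup_{\|C\|\le1}\ \frac1P\,E\big|F'CF-\operatorname{tr}(\Psi C)\big|\to0 .
$$

**Assumption 3 (Tails)** *For each $z>0$, the variables $(\lambda(z)'F)^2$ are uniformly integrable over $P$.*

Assumption 1 collects the standing conditions of DKKM's Section 3. Assumption 2 follows from their Assumption 2 by choosing a nearly maximizing $C$ for each $P$. Assumption 3 holds, for example, if $E|\lambda(z)'F|^{2+\epsilon}$ is bounded for some $\epsilon>0$. We do not require the factors to span the true SDF.

Since $\|\mu\|^2\le(1+\|\Psi\|)\,\mu'(I+\Psi)^{-1}\mu$, there is a constant $K>0$ with $\|\Omega\|\le K$. Assumption 2 therefore also holds with $\Omega$ in place of $\Psi$. By eigenvalue interlacing, the eigenvalue distribution of $\Omega$ also converges to $H$.

The limiting moments of the infeasible portfolio are

$$
\mathcal R_1(z)=\lim\mu'\lambda(z)=\frac{A(z)}{1+A(z)},\qquad
\mathcal R_2(z)=\lim\lambda(z)'\Omega\lambda(z)=\frac{d}{dz}\,\frac{zA(z)}{1+A(z)}. \tag{1}
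$$

The first identity is the Sherman–Morrison formula. The second follows from $\lambda(z)'\Omega\lambda(z)=\frac d{dz}[z\mu'\lambda(z)]$. The derivative passes to the limit because the second derivatives are bounded on compact subsets of $(0,\infty)$.

## 3 Ridge Portfolios in High Dimensions

### 3.1 Effective Shrinkage and Expected Return

The first result is DKKM's Theorem 1. It is proved in Appendix A, together with Theorem 2.

**Theorem 1 (Expected Return)** *Let Assumptions 1–3 hold and fix $z>0$. The equation*

$$
\frac zZ+c\int\frac{x}{x+Z}\,dH(x)=1 \tag{2}
$$

*has a unique positive solution $Z^*=Z^*(z;c)$, and*

$$
E[R^F_{T+1}(z)]\to\mathcal R_1(Z^*). \tag{3}
$$

*Moreover, $Z^*=z(1+\xi(z;c))$, where, in $L^1$ and almost surely,*

$$
\xi(z;c)=\lim\frac1T\operatorname{tr}\big((zI+B_T)^{-1}\Psi\big). \tag{4}
$$

*If $H\ne\delta_0$, then $Z^*$ is strictly increasing in $z$ and $c$, and $z<Z^*<z+c\int x\,dH$. As $z\downarrow0$, we have $Z^*\to0$ if $cH((0,\infty))\le1$. Otherwise $Z^*\to1/\tilde m$, where $\tilde m$ is the unique positive solution of*

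$$
c\int\frac{\tilde mx}{1+\tilde mx}\,dH(x)=1. \tag{5}
$$

DKKM's interval $(z,z+c)$ and threshold $c=1$ correspond to the conventions $0<\int x\,dH\le1$ and $H(\{0\})=0$, which they leave implicit. If $j$ denotes the integral in (5), their equation (30) reads $c-1=(1-j)/j$, which is equivalent to (5).

### 3.2 Risk and the Sharpe Ratio

The second result is DKKM's Theorem 3.

**Theorem 2 (Second Moment)** *Let Assumptions 1–3 hold, fix $z>0$, and put $G=\frac{\partial}{\partial z}\big(z\xi(z;c)\big)$. Then*

$$
E[(R^F_{T+1}(z))^2]\to\mathcal R_2(Z^*)+G\,\big(1-2\mathcal R_1(Z^*)+\mathcal R_2(Z^*)\big). \tag{6}
$$

*Explicitly, $G=\theta/(1-\theta)$, where $\theta=c\int x^2(x+Z^*)^{-2}\,dH(x)<1$.*

When $\mu=0$, Assumption 3 is automatic and the two moments tend to $0$ and $G$. These are the limits in DKKM's Proposition 2.

Let $SR$ be the limiting ratio of the mean of $R^F_{T+1}(z)$ to its standard deviation. Let $\mathcal S=\mathcal R_1/(\mathcal R_2-\mathcal R_1^2)^{1/2}$ be the infeasible Sharpe ratio. Subtracting $\mathcal R_1^2$ from (6) and dividing by $\mathcal R_1^2$ gives DKKM's Corollary 4.

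**Corollary 3 (Sharpe Ratio)** *If $0<\mathcal S(Z^*)<\infty$, then*

$$
\frac1{SR^2}=\frac{1+G}{\mathcal S(Z^*)^2}+\frac{G}{A(Z^*)^2}. \tag{7}
$$

### 3.3 The Role of the Tail Condition

Assumption 2 controls averages over all $P$ factors. It still allows one priced factor to owe its variance to an event that is too rare to appear in the training sample. The estimator then treats that factor as riskless.

**Proposition 4 (Rare Events)** *There is a model that satisfies Assumption 1 and all of DKKM's main-text assumptions, including concentration in $L^2$, in which (3) fails for every $z,c>0$. For each $z>0$, formula (6) also fails when $c$ is small enough.*

Appendix C gives the example. Appendix B shows that DKKM's managed portfolios satisfy Assumptions 2 and 3.

## 4 Mis-Specification, Pricing Errors, and the Virtue of Complexity

Suppose that only the first $\lfloor qP\rfloor$ factors are used, with $0<q\le1$. Assumption 2 passes to this subvector by padding $C$ with zeros. Suppose the subvector also satisfies Assumptions 1 and 3. For managed portfolios, the latter follows from Proposition 6. Theorems 1 and 2 then apply with complexity $cq$, and all their ingredients become functions of $q$.

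For pricing errors, stack $n$ fresh observations of all factors in an $n\times P$ matrix $\mathbf F$. Let $\mathbf M\in\mathbb R^n$ hold the corresponding values of the estimated SDF $1-R^F$. DKKM's Hansen–Jagannathan distance is $n^{-1}\mathbf M'\mathbf F(\mathbf F'\mathbf F)^+\mathbf F'\mathbf M$. In their regime $P>n$, with $\mathbf F$ of full row rank, it equals $\|\mathbf M\|^2/n$. By (3) and (6), its expectation tends to

$$
(1+G)\,\mathcal D(Z^*;q),\qquad\text{where }\ \mathcal D=1-2\mathcal R_1+\mathcal R_2. \tag{8}
$$

DKKM's Theorems 6 and 8 concern the case in which the infeasible gain from additional factors is "sufficiently large." Differentiating (7) and (8) gives the exact thresholds.

**Corollary 5 (Virtue of Complexity)** *Suppose the quantities in (7) and (8) are continuously differentiable in the penalty and in $q$. Let dots denote derivatives in $q$ at fixed $z$. Evaluate $A$, $\mathcal S$, $\mathcal D$ and their partial derivatives at $(Z^*;q)$. Then $dSR/dq>0$ if and only if*

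$$
\partial_q\mathcal S>-\dot Z^*\,\partial_z\mathcal S+\frac{\mathcal S^3}{2(1+G)}\left(\frac{\dot G}{\mathcal S^2}+\frac d{dq}\frac G{A^2}\right).
$$

*The pricing error (8) has a negative derivative in $q$ if and only if*

$$
-\partial_q\mathcal D>\dot Z^*\,\partial_z\mathcal D+\frac{\dot G}{1+G}\,\mathcal D .
$$

## References

Bai, Z. and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statistica Sinica*, 2008, 18, 425–442.

Britten-Jones, M., "The sampling error in estimates of mean-variance efficient portfolio weights," *Journal of Finance*, 1999, 54, 655–671.

Didisheim, A., S. Ke, B. Kelly, and S. Malamud, "Complexity in factor pricing models," working paper, March 13, 2023.

Didisheim, A., S. Ke, B. Kelly, and S. Malamud, "APT or 'AIPT'? The surprising dominance of large factor models," NBER Working Paper 33012, 2024.

El Karoui, N., D. Bean, P. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proceedings of the National Academy of Sciences*, 2013, 110, 14557–14562.

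Golub, G., M. Heath, and G. Wahba, "Generalized cross-validation as a method for choosing a good ridge parameter," *Technometrics*, 1979, 21, 215–223.

Hastie, T., A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Annals of Statistics*, 2022, 50, 949–986.

Kelly, B., S. Malamud, M. Pourmohammadi, and F. Trojani, "Universal portfolio shrinkage," NBER Working Paper 32004, 2023.

McDiarmid, C., "On the method of bounded differences," *Surveys in Combinatorics*, 1989, 148–188.

Misiakiewicz, T. and B. Saeed, "A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938, 2024.

Patil, P. and J.-H. Du, "Generalized equivalences between subsampling and ridge regularization," arXiv:2305.18496, 2023.

Patil, P., J.-H. Du, and R. J. Tibshirani, "Optimal ridge regularization for out-of-distribution prediction," arXiv:2404.01233, 2024.

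Patil, P., Y. Wei, A. Rinaldo, and R. J. Tibshirani, "Uniform consistency of cross-validation estimators for high-dimensional ridge regression," *AISTATS*, 2021.

Silverstein, J. and Z. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *Journal of Multivariate Analysis*, 1995, 54, 175–192.

Stark, T. and N. Dörnemann, "Quantitative resolvent calculus for sample covariance matrices," arXiv:2610.33087, 2026.

Thrampoulidis, C., E. Abbasi, and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," *IEEE Transactions on Information Theory*, 2018, 64, 5592–5628.

Yaakoubi, C., C. Louart, M. Tiomoko, and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

Yaskov, P., "A short proof of the Marchenko–Pastur theorem," arXiv:1506.04922, 2015.

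## A Proofs of Theorems 1 and 2

### A.1 A Sample Problem and a Population Problem

Fix $z>0$. For $|s|\le z/(2K)$, put $\Lambda=zI+s\Omega\succeq(z/2)I$ and define $w=w(s)$ by

$$
\Phi(w,s):=w+c\int\frac{wx}{z+sx+wx}\,dH(x)=1. \tag{9}
$$

We have $\Phi(0,s)=0$ and $\partial_w\Phi\ge1$ for $w\ge0$. So there is exactly one positive root, it lies in $(0,1]$, and it is smooth in $s$ by the implicit function theorem. At $s=0$, the substitution $w=z/Z$ turns (9) into (2). Hence $Z^*$ exists and is unique, and $w(0)=z/Z^*$. From now on, restrict $s$ to a closed neighborhood of $0$ on which $s+w(s)>0$.

We compare two problems:

$$
L_T(s)=\min_\lambda\Big\{\frac1T\sum_{t=1}^T(1-\lambda'F_t)^2+\lambda'\Lambda\lambda\Big\},\qquad
\ell_P(s)=\min_\lambda\Big\{w\,E[(1-\lambda'F)^2]+\lambda'\Lambda\lambda\Big\}. \tag{10}
$$

Let $Q=(\Lambda+B_T)^{-1}$ and $\bar Q=(\Lambda+w\Omega)^{-1}$. Both have norm at most $2/z$. The respective minimizers are

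$$
\hat\lambda=Q\bar F_T,\qquad v=w\bar Q\mu=\frac w{s+w}\,\lambda\Big(\frac z{s+w}\Big).
$$

By Assumption 3, $(v'F)^2$ is uniformly integrable for each fixed $s$. At $s=0$, the minimizers are $\hat\lambda(z)$ and $\lambda(Z^*)$.

Write $M_t=1-\hat\lambda'F_t$ for $t\le T+1$. The first-order conditions and optimal values are

$$
\Lambda\hat\lambda=\frac1T\sum_{t=1}^TM_tF_t,\qquad \Lambda v=w(\mu-\Omega v), \tag{11}
$$

$$
L_T(s)=1-\bar F_T'\hat\lambda=\frac1T\sum_{t=1}^TM_t,\qquad \ell_P(s)=w(1-\mu'v). \tag{12}
$$

### A.2 Leverage and Prices

Fix $s$. Let $Q_t=(\Lambda+B_T-F_tF_t'/T)^{-1}$, which is independent of $F_t$. Define

$$
h_t=\frac1TF_t'Q_tF_t,\qquad \tau=\frac1T\operatorname{tr}(\Omega Q).
$$

**Lemma 1** *Both $h_1$ and $\tau$ converge to $1/w-1$ in $L^1$.*

**Proof.** Write $\simeq$ when the difference of the two sides tends to zero in $L^1$. Since $0\preceq Q\preceq Q_t\preceq(2/z)I$, the matrix $Q_t-Q$ has norm at most $2/z$. By Sherman–Morrison, it has rank at most one, and $F_t'Q=F_t'Q_t/(1+h_t)$.

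For bounded deterministic $C$, apply Assumption 2 conditionally on $Q_t$ and then use the rank-one bound:

$$
\frac1TF_t'Q_tCF_t\simeq\frac1T\operatorname{tr}(\Omega Q_tC)\simeq\frac1T\operatorname{tr}(\Omega QC). \tag{13}
$$

By exchangeability, the $L^1$ errors do not depend on $t$. The choice $C=I$ gives $h_t\simeq\tau$.

Let $\rho=\frac1T\operatorname{tr}(\Omega\bar Q\Omega Q)$. Since $0\preceq w\Omega\bar Q\Omega\preceq\Omega$,

$$
0\le w\rho\le\tau\le\frac{2KP}{zT}. \tag{14}
$$

The identity $\bar Q-Q=\bar Q(B_T-w\Omega)Q$, followed by (13) with $C=\Omega\bar Q$, gives

$$
\frac1T\operatorname{tr}(\Omega\bar Q)-\tau
=\frac1T\sum_{t=1}^T\frac{T^{-1}F_t'Q_t\Omega\bar QF_t}{1+h_t}-w\rho
\simeq\frac\rho{1+\tau}-w\rho .
$$

The last step uses $\big|\frac a{1+h}-\frac\rho{1+\tau}\big|\le|a-\rho|+\rho|h-\tau|$ for $h\ge0$.

By (9), $\frac1T\operatorname{tr}(\Omega\bar Q)\to1/w-1$. Rearranging therefore yields

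$$
\Big(1-\frac{w\rho}{1+\tau}\Big)\Big(\frac1w-1-\tau\Big)\simeq0 .
$$

By (14), the first factor is at least $1/(1+\tau)$, which is bounded away from zero. Hence $\tau\simeq1/w-1$. □

**Lemma 2** *Let $Y_t=y_P(F_t)$ for deterministic functions $y_P$, and suppose that $Y_1^2$ is uniformly integrable over $P$. Then*

$$
E[M_1Y_1]=w\,E[M_{T+1}Y_{T+1}]+o(1).
$$

**Proof.** The vector $\hat\lambda_-=Q_1\frac1T\sum_{t=2}^TF_t$ solves the sample problem with the first summand deleted. Comparison with $\lambda=0$ gives $\|\hat\lambda_-\|^2\le2/z$. Since $\hat\lambda_-$ is independent of $F_1$, the residual $M_-=1-\hat\lambda_-'F_1$ is bounded in $L^2$.

Rearranging $(\Lambda+B_T)\hat\lambda=\bar F_T$, and then multiplying by $F_1'$, gives

$$
\hat\lambda-\hat\lambda_-=\frac1TQ_1F_1M_1,\qquad M_1=\frac{M_-}{1+h_1}. \tag{15}
$$

By Cauchy–Schwarz,

$$
\big|E[M_1Y_1]-wE[M_-Y_1]\big|\le\|M_-\|_{L^2}\,\Big\|\Big(\frac1{1+h_1}-w\Big)Y_1\Big\|_{L^2}\to0 .
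$$

Indeed, the factor multiplying $Y_1$ lies in $[-1,1]$ and tends to zero in probability by Lemma 1, while $Y_1^2$ is uniformly integrable.

Next, $(\hat\lambda_-,F_1)$ and $(\hat\lambda_-,F_{T+1})$ have the same law, so

$$
E[M_-Y_1]-E[M_{T+1}Y_{T+1}]=E[\hat\lambda-\hat\lambda_-]'\,E[F_1Y_1].
$$

The right side tends to zero, because $\|E[F_1Y_1]\|\le\sqrt K\,\|Y_1\|_{L^2}$ and, by (15),

$$
E\|\hat\lambda-\hat\lambda_-\|\le\frac{2\sqrt{KP}}{zT}\,\|M_-\|_{L^2}\to0. \qquad\square
$$

### A.3 The Expected Return

Let $\bar\lambda=E[\hat\lambda]$. Evaluate $v'\Lambda\bar\lambda$ using each of the two conditions in (11), and apply Lemma 2 with $Y_t=v'F_t$:

$$
w(\mu-\Omega v)'\bar\lambda=v'\Lambda\bar\lambda=E[M_1\,v'F_1]=w\,v'(\mu-\Omega\bar\lambda)+o(1).
$$

The terms containing $v'\Omega\bar\lambda$ cancel. Thus, for each fixed $s$,

$$
\mu'\bar\lambda=\mu'v+o(1). \tag{16}
$$

At $s=0$, the left side is $E[R^F_{T+1}(z)]$ and $v=\lambda(Z^*)$. This proves (3).

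### A.4 The Second Moment

Combine (12), Lemma 2 with $Y_t=1$, and (16). For each fixed $s$,

$$
E[L_T(s)]=E[M_1]=w(1-\mu'\bar\lambda)+o(1)=\ell_P(s)+o(1). \tag{17}
$$

Let $r_P=E[(R^F_{T+1}(z))^2]=E[\hat\lambda(z)'\Omega\hat\lambda(z)]$. Using $\hat\lambda(z)$ as a trial vector in (10) shows that $E[L_T(s)]\le E[L_T(0)]+s\,r_P$ for either sign of $s$.

The function $\ell_P(s)=w-w^2\mu'\bar Q\mu$ has a bounded second derivative, since $w(s)$ is smooth and independent of $P$, and $\mu,\Omega,\bar Q$ are bounded. Hence, by (17), there is a constant $K_1$ such that

$$
s\,r_P\ge\ell_P(s)-\ell_P(0)+o(1)\ge s\,\ell_P'(0)-K_1s^2+o(1).
$$

Taking both signs of $s$ gives $\limsup|r_P-\ell_P'(0)|\le K_1|s|$. Letting $s\to0$ gives $r_P-\ell_P'(0)\to0$.

By the envelope theorem applied to (10),

$$
\ell_P'(0)=\lambda(Z^*)'\Omega\lambda(Z^*)+w'(0)\,E\big[(1-\lambda(Z^*)'F)^2\big].
$$

In view of (1), this proves (6) once we show that $w'(0)=G$.

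By (2), $\theta\le c\int\frac x{x+Z^*}\,dH<1$. At $s=0$ and $w=z/Z^*$,

$$
w\,\partial_s\Phi=-\theta,\qquad
w\,\partial_w\Phi=\frac z{Z^*}+c\int\Big(\frac x{x+Z^*}-\frac{x^2}{(x+Z^*)^2}\Big)dH=1-\theta .
$$

Thus $w'(0)=\theta/(1-\theta)$. On the other hand, (2) can be written as

$$
z=Z^*-c\int\frac{xZ^*}{x+Z^*}\,dH(x), \tag{18}
$$

so $dz/dZ^*=1-\theta$. With $z\xi=Z^*-z$, we get $G=\partial_zZ^*-1=\theta/(1-\theta)=w'(0)$.

### A.5 Properties of the Effective Shrinkage

At $s=0$, the trace in (4) equals $\tau-\mu'Q\mu/T$. By Lemma 1, it converges in $L^1$ to $Z^*/z-1$.

Almost sure convergence, which was not used above, follows from McDiarmid's (1989) inequality. If changing any one of $T$ independent arguments changes $f$ by at most $b$, then $\Pr(|f-Ef|\ge\epsilon)\le2e^{-2\epsilon^2/(Tb^2)}$. For the trace in (4), the rank-one bound gives $b=O(1/T)$, so the Borel–Cantelli lemma applies.

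If $H=\delta_0$, then $Z^*=z$. Otherwise $g(Z)=c\int\frac x{x+Z}\,dH$ decreases strictly and continuously from $g(0+)=cH((0,\infty))$ to $0$. The left side of (2) is then strictly decreasing in $Z$ and strictly increasing in $z$ and $c$. This gives the monotonicity of $Z^*$, and (18) gives the stated bounds.

Finally, let $Z_0=\lim_{z\downarrow0}Z^*$ and pass to the limit in $g(Z^*)=1-z/Z^*$. If $Z_0=0$, then $g(0+)\le1$. If $Z_0>0$, then $g(Z_0)=1$, which forces $g(0+)>1$ and is equation (5) with $\tilde m=1/Z_0$. This completes the proofs of Theorems 1 and 2. □

## B Managed Portfolios Satisfy Assumptions 2 and 3

Call a random vector $x$ *standard* if its coordinates have mean zero, variance one, and bounded fourth moments, and its mixed moments of degree at most four factor as they would under independence. For symmetric $C$, the summands in

$$
x'Cx-\operatorname{tr}C=\sum_iC_{ii}(x_i^2-1)+2\sum_{i<j}C_{ij}x_ix_j
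$$

are centered and orthogonal. Writing $\|\cdot\|_{\rm HS}$ for the Frobenius norm, we obtain

$$
E[(x'Cx-\operatorname{tr}C)^2]=\sum_i(E[x_i^4]-1)C_{ii}^2+2\sum_{i\ne j}C_{ij}^2=O(\|C\|_{\rm HS}^2). \tag{19}
$$

The final bound extends to all $C$ by symmetrization.

DKKM's model has $N$ assets, with signals, returns, and factors

$$
S=N^{-1/2}\Sigma^{1/2}X\Psi_0^{1/2},\qquad R=S\tilde F+\Sigma_\varepsilon^{1/2}\eta,\qquad F=S'R .
$$

Here $X$ is $N\times P$, and $\Sigma,\Psi_0,\Sigma_\varepsilon$ are deterministic and positive semidefinite. The additional powers of $N$ in their equations (108)–(111) cancel in the portfolio return. The conditions are:

- $X$, $\eta$, and $\tilde F$ are independent, $\operatorname{vec}X$ and $\eta$ are standard, and $\|\tilde F\|^2$ is uniformly integrable.
- $\|\Psi_0\|$ and $\|\Sigma_\varepsilon\|$ are bounded.
- $\gamma:=\operatorname{tr}(\Sigma)/N\to1$, $\operatorname{tr}(\Sigma^2)/N^2\to0$, and $\operatorname{tr}(\Sigma\Sigma_\varepsilon)/N\to\sigma_*$.

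This is the model of their Assumptions 3–5, with the independence and moment conditions used in their proofs made explicit. Their equation (102) uses the moment factorization for $X$, and their Lemma 11 uses independent noise coordinates. Their Lemma 6 requires $E\|\tilde F\|^4$ to be bounded, which is stronger than our condition on $\tilde F$.

**Proposition 6** *In this model, Assumption 2 holds, and $(a'F)^2$ is uniformly integrable for every bounded deterministic sequence of vectors $a$. In particular, Assumption 3 holds for $F$ and its subvectors. Moreover,*

$$
\mu=\gamma\Psi_0E[\tilde F],\qquad \big\|\Psi-\sigma_*\Psi_0-\Psi_0\operatorname{Var}[\tilde F]\Psi_0\big\|\to0 . \tag{20}
$$

Thus Theorems 1 and 2 apply whenever the population limits $H$ and $A$ exist.

**Proof.** Put $u=N^{-1/2}\Sigma^{1/2}\Sigma_\varepsilon^{1/2}\eta$ and decompose

$$
F=\gamma\Psi_0\tilde F+\Delta+V,\qquad \Delta=(S'S-\gamma\Psi_0)\tilde F,\qquad V=\Psi_0^{1/2}X'u .
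$$

We apply (19) three times.

First, $a'S'Sb$ is a quadratic form in $\operatorname{vec}X$ with matrix $N^{-1}(\Psi_0^{1/2}ab'\Psi_0^{1/2})\otimes\Sigma$. Its mean is $\gamma a'\Psi_0b$, and its variance is $O(\|a\|^2\|b\|^2\operatorname{tr}(\Sigma^2)/N^2)$. Conditioning on $b=\tilde F$ gives $E[\Delta\mid\tilde F]=0$ and $\|E[\Delta\Delta']\|\to0$.

Second, $\|u\|^2$ is a quadratic form in $\eta$ with matrix $N^{-1}\Sigma_\varepsilon^{1/2}\Sigma\Sigma_\varepsilon^{1/2}$. Hence $\|u\|^2\to\sigma_*$ in $L^2$.

Third, given $u$, the variable $V'CV$ is a quadratic form in $\operatorname{vec}X$ with matrix $(\Psi_0^{1/2}C\Psi_0^{1/2})\otimes uu'$. Since $E\|u\|^4$ is bounded,

$$
E\big[(V'CV-\|u\|^2\operatorname{tr}(\Psi_0C))^2\big]=O(\|C\|_{\rm HS}^2). \tag{21}
$$

Because $E[\Delta\mid\tilde F]=0$ and $E[V\mid X,\tilde F]=0$, the three parts of $F$ are uncorrelated. Also $E[VV']=E\|u\|^2\,\Psi_0$. This proves (20), so $\mu$ and $\Psi$ are bounded.

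For Assumption 2, let $\|C\|\le1$, so that $\|C\|_{\rm HS}^2\le P$. We have $E\|F-V\|^2=o(P)$ and $E\|V\|^2=O(P)$. Cauchy–Schwarz and (21) then give

$$
E|F'CF-\sigma_*\operatorname{tr}(\Psi_0C)|=o(P),
$$

uniformly in $C$. Since $\operatorname{Var}[\tilde F]$ has bounded trace, (20) allows us to replace $\sigma_*\Psi_0$ by $\Psi$.

For the tails, (21) with $C=aa'$ shows that $E[(a'V)^4]$ is bounded. Also $a'\Delta\to0$ in $L^2$, and $|\gamma a'\Psi_0\tilde F|$ is at most a constant times $\|\tilde F\|$. Each of the three parts of $a'F$ thus has a uniformly integrable square, and so does their sum. Assumption 3 follows because $\|\lambda(z)\|\le\|\mu\|/z$. For a subvector, pad its portfolio with zeros. □

## C Proof of Proposition 4

Let $x$ have independent coordinates, with $x_2,\dots,x_P$ standard normal. Let $x_1=\pm P^{3/4}$ with probability $\frac12P^{-3/2}$ each, and $x_1=0$ otherwise. Put $F=e_1+x$, where $e_1$ is the first coordinate vector. Then

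$$
\mu=e_1,\qquad\Psi=I,\qquad H=\delta_1,\qquad\mathcal R_1(z)=\frac1{2+z},\qquad\mathcal R_2(z)=\frac2{(2+z)^2}.
$$

DKKM's pricing-kernel assumption holds if we take the factors themselves as the assets, with $S_t=I$ and the bounded weights $\Omega^{-1}\mu=e_1/2$.

For symmetric $C$ with $\|C\|\le1$, the equality in (19) gives $\operatorname{Var}(x'Cx)\le P^{3/2}+2P$. The difference $F'CF-x'Cx$ is bounded in $L^2$. Thus Assumption 2 holds, even in $L^2$.

Let $F^0$ be $F$ with $x_1$ replaced by zero. It has mean $e_1$, second moment matrix $I$, and the same $H$, hence the same $Z^*$. It satisfies Assumption 1, and Assumption 2 follows by the same calculation. Its infeasible return is the constant $1/(1+z)$, so Assumption 3 holds as well. By Theorem 1, its estimated portfolio satisfies

$$
e_1'E[\hat\lambda^0(z)]\to\frac1{1+Z^*}.
$$

The two training samples coincide with probability at least $1-TP^{-3/2}\to1$. Both estimated portfolios have norm at most $z^{-1/2}$, by comparison with $\lambda=0$ in (10). Therefore, in the original model,

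$$
E[R^F_{T+1}(z)]=e_1'E[\hat\lambda(z)]\to\frac1{1+Z^*}\ne\frac1{2+Z^*}=\mathcal R_1(Z^*),
$$

and (3) fails.

Since $\Omega\succeq2e_1e_1'$, Jensen's inequality also gives

$$
\liminf E[(R^F_{T+1}(z))^2]\ge\frac2{(1+Z^*)^2}.
$$

The right side of (6) is at most $2/(2+Z^*)^2+G$. For fixed $z$, we have $Z^*\to z$ and $G\to0$ as $c\downarrow0$. Hence (6) fails for all sufficiently small $c$. □
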